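# Optimal smoothness of penalty functions for equality-constrained stochastic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can a penalty function enforce equality constraints with bounded smoothness constants, and be estimated without bias from samples, if the data have no more derivatives than the penalty? The quadratic penalty needs a Hessian Lipschitz constant of order $\epsilon^{-1}$ to reach feasibility $\epsilon$. Fletcher's augmented Lagrangian has a bounded one, but it uses fourth derivatives. We show that the answer is negative and determine the price. For data with Lipschitz Hessians on $\mathbb R^n$, the best worst-case Hessian Lipschitz constant of a penalty with bounded batch size and bounded noise amplification is $\Theta(\min\{\epsilon^{-1},n^{1/3}\})$. In particular, the quadratic penalty is optimal once $n\ge\epsilon^{-3}$. For Lipschitz $p$th derivatives the exponent is $p/(2p+2)$. Sampling is the cause: without an unbiased estimator, an exact penalty with dimension-free constants exists.

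**Keywords:** Exact penalty, Fletcher's augmented Lagrangian, stochastic optimization, lower bound

**MSC Classification:** 90C30, 90C15, 65K05

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}\ f(x)=\mathbb E_\xi[F(x,\xi)]\quad\text{s.t.}\quad x\in X=\{x:c(x)=0\},\tag{1}$$

where $c:\mathbb R^n\to\mathbb R^m$ is deterministic. A penalty function turns (1) into an unconstrained problem, and its smoothness constants then enter the guarantees of the unconstrained solver. For example, cubic regularization needs $O(L_H^{1/2}\epsilon_g^{-3/2}+L_H^2\gamma^{-3})$ iterations to reach gradient norm $\epsilon_g$ and curvature at least $-\gamma$. Here $L_H$ is the Lipschitz constant of the Hessian.

Shi, Zuo, Liu and Wang [14] compare two penalties for this purpose. The quadratic penalty $f+\frac\rho2\|c\|^2$ needs $\rho$, and hence $L_H$, of order $\epsilon^{-1}$ to ensure $\|c\|\le\epsilon$. They ask for a penalty with a bounded parameter, and choose Fletcher's function

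$$\mathcal L_\rho=f+\langle\lambda,c\rangle+\tfrac\rho2\|c\|^2,\qquad\lambda=-\nabla c^\dagger\nabla f.$$

It is exact, and it is affine in $f$, so it can be sampled. However, it is one derivative less smooth than the data. A Lipschitz Hessian of $\mathcal L_\rho$ is therefore a separate hypothesis [14, Assumption 6], which they justify by bounded fourth derivatives. The unconstrained theory needs no such hypothesis. This suggests a question.

> *If the data only have Lipschitz Hessians, is any penalty that can be sampled smoother than the quadratic penalty?*

We answer it up to constant factors, in every dimension and for every order of smoothness.

### 1.1 Related work

**Penalty functions.** Fletcher's function [6] was revisited in [4, 7]. The first-order method of [2] also uses it, and assumes Lipschitz second derivatives. The closest construction to ours is the constraint dissolving function $f(\mathcal A(x))+\frac\rho2\|c(x)\|^2$ of Xiao, Liu and Toh [16]. It loses no derivative of $f$, but the generic map $\mathcal A$ is built from $\nabla c$ and loses one of $c$. Our upper bound has their form, with a different $\mathcal A$. For the quadratic penalty, see [8]. We know of no earlier lower bound on the smoothness constants of general penalties.

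**Complexity.** Chen et al. [1] determined the unconstrained sample complexity under sample-wise smoothness. For deterministic constrained problems, Dimou and O'Neill [3] recover the unconstrained iteration bounds by modelling $f$ and $c$ separately. Our lower bound concerns reductions to unconstrained optimization, and does not limit such direct methods.

**Smoothing in high dimension.** Replacing the normal field of a manifold by a smoother transversal field is an idea of Whitney [15]. Nemirovskii and Semenov [13] found obstructions to uniformly smooth approximation in Hilbert space. Lasry–Lions regularization [11] is dimension-free but nonlinear, whereas Kornowski and Shamir [10] showed that efficient smoothing of Lipschitz functions costs about $\sqrt n$. Our results show a similar contrast for constraints, with a different exponent and proof.

### 1.2 Contributions

The main result is a lower bound for every penalty that can be sampled (Theorem 1). The penalty may be nonlocal, nonlinear in $f$, and tailored to $c$ at unlimited cost. Theorem 2 gives a matching exact penalty. The two theorems also identify a trade-off: for exact penalties, the best product of the gradient and Hessian Lipschitz constants is $\Theta(\sqrt n)$. Theorem 3 shows that the dimension disappears if no unbiased estimator is required.

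| Penalty | Accuracy | Sampleable | Fourth derivatives used | $L_H$ |
|---|---|---|---|---|
| Quadratic | $\epsilon$ | yes | none | $O(\epsilon^{-1})$ |
| Fletcher [6, 14] | exact | yes | of $f$ and $c$ | $O(1)$ |
| Constraint dissolving [16] | exact | yes | of $c$ | $O(1)$ |
| **Any (Theorem 1)** | $\epsilon$ | yes | none | $\Omega(\min\{\epsilon^{-1},n^{1/3}\})$ |
| **Theorem 2** | exact | yes | none | $O(n^{1/3})$ |
| **Theorem 3** | exact | no | none | $O(1)$ |

Table 1: Hessian Lipschitz constants of penalty functions.

### 1.3 Notation and preliminaries

Fix an integer $p\ge1$. The setting of [14] is $p=2$. Norms are Euclidean or induced operator norms, and $\nabla c=(Dc)^\top$. The class $C^{p,1}$ consists of maps with locally Lipschitz $p$th derivative. For such a map, $\|D^{p+1}u(x)\|$ means the local Lipschitz constant of $D^pu$ at $x$, which obeys the usual product and chain rule estimates. We write $|u|_j=\sup_x\|D^ju(x)\|$, the supremum being over the domain of $u$.

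The letter $C$ denotes constants that depend only on $p$ and, in Section 4, on $\Lambda$ below. We fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The classical facts (F1)–(F5) are stated in Appendix B.

**Assumption 1** *The objective and its samples belong to $\mathcal F=\{f\in C^{p,1}(\mathbb R^n):|f|_j\le1,\ 1\le j\le p+1\}$.*

**Assumption 2** *The map $c$ is $C^{p,1}$, with $|c|_j\le\Lambda$ for $1\le j\le p+1$, and $X\ne\emptyset$. On $U_1$ the matrix $\nabla c$ has full column rank and $\sigma_{\min}(\nabla c)\ge1$. Here $U_r=\{x:\|c(x)\|<r\}$.*

Following the flow $\dot x=-\nabla c(\nabla c^\top\nabla c)^{-1}c$, along which $c$ decays like $e^{-t}$, gives

$$\operatorname{dist}(x,X)\le\|c(x)\|,\qquad x\in U_1.\tag{2}$$

**Definition 1** *A penalty for $c$ of radius $r\in(0,1]$ assigns to each $f\in\mathcal F$ a function $P_f\in C^{p,1}(U_r)$ with $P_f=f$ on $X$. Its smoothness constants are*

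$$L_j=1+\sup_{f\in\mathcal F}|P_f|_j.$$

*It has accuracy $\epsilon\in[0,r)$ if $\inf_{U_r}P_f=\inf_{\|c\|\le\epsilon}P_f$ for all $f\in\mathcal F$. It is exact if it has accuracy $0$.*

**Definition 2** *A penalty is $\Gamma$-sampleable if $r\ge1/\Gamma$ and the following hold.*

*(i) There are $k\le\Gamma$ and a map $\Phi$ such that $P_f(x)=\mathbb E\,\Phi(x;F_1,\dots,F_k)$ whenever the $F_i$ are i.i.d., with a finitely supported law on $\mathcal F$ of mean $f$.*

*(ii) $|P_f-P_0|_1\le\Gamma$ for all $f\in\mathcal F$.*

**Remark 1** For a penalty affine in $f$, condition (i) holds with $k=1$, and (ii) bounds the amplification of gradient noise. A term such as $\frac\rho2\|c\|^2$ cancels in (ii), so the penalty parameter is unrestricted. By (2), the quadratic penalty with $\rho=2/\epsilon$ has accuracy $\epsilon$. It is $1$-sampleable and has $L_{p+1}=O(\epsilon^{-1})$.

## 2 A test function with a rough gradient

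### 2.1 Motivations

The exponent can be guessed as follows. An exact penalty must cancel the normal derivative of the objective. Doing this linearly amounts to choosing a vector field that vanishes on $X$ and points across $X$ nearby.

Suppose that every bounded field correlated with the normal has a $(p+1)$th derivative of size $\sqrt n$. Keeping the correction up to distance $s$ from $X$ then costs $s\sqrt n$, while switching it off within that distance costs $s^{-p}$. The two costs balance at $n^{p/(2p+2)}$.

We therefore need a function with $p+1$ bounded derivatives whose gradient is almost orthogonal to all fields with $p+1$ bounded derivatives.

### 2.2 The test function

**Lemma 1** *Let $R\ge2$, $d\ge R^2$, $h=d^{-1/2}$ and $Y\sim N(0,R^2h^2I_d)$. There is $g\in C^\infty(\mathbb R^d)$ such that:*

*(a) $g$ is supported in $\{\|y\|\le3R\}$, and $|g|_j\le CR$ for $0\le j\le p+1$;*

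*(b) $\mathbb E\,g(Y)^4\le Ch^4$ and $\Pr\{\|\nabla g(Y)\|<1/2\}\le Ch^2$;*

*(c) every compactly supported $w\in C^{p,1}(\mathbb R^d;\mathbb R^d)$ satisfies*

$$|\mathbb E\langle w(Y),\nabla g(Y)\rangle|\le Ch\,|w|_{p+1}+\frac CR\big(\mathbb E\|w(Y)\|^2\big)^{1/2}.$$

*Proof.* See Appendix A. □

The function is a truncated random sum of $d^p$ plane waves of frequency $\sqrt d$.

## 3 Lower bound for sampleable penalties

Throughout this section $d=n-1$, $x=(y,t)\in\mathbb R^d\times\mathbb R$ and $R\ge\Gamma\ge2$. We choose $R$ at the end. No constant $C$ depends on it.

### 3.1 The hard constraint

The feasible set will contain a dilated copy of the graph $t=-Rg(y)$. The factor $R$ makes the graph so steep that the vertical direction is almost tangent to it.

**Lemma 2** *Let $g$ be smooth and satisfy Lemma 1(a). There are $K\in[1,R^C]$ and a smooth $c:\mathbb R^n\to\mathbb R$ satisfying Assumption 2 with $\Lambda=1$, such that:*

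*(a) $X$ is compact, lies within distance $R^C$ of the origin, and contains $K(y,-Rg(y))$ for all $\|y\|\le3R$;*

*(b) $U_1$ is the open $1$-neighbourhood of $X$, on which $c$ is the signed distance to $X$;*

*(c) for $r\le1$, any two points of $U_r$ are joined in $U_r$ by a path of length at most $R^C$;*

*(d) $X$ contains flat $d$-dimensional discs of radius $1$ at $p+1$ heights that are pairwise at least $1$ apart.*

*Proof.* Fix a smooth simple closed curve in the $(\varrho,t)$-plane, symmetric about the $t$-axis. Choose it so that it meets $[-1,1]^2$ exactly in the segment $t=0$, is horizontal near its other crossing of the axis, and has further horizontal segments at $p+1$ different heights.

Let $\Theta$ be a smooth function whose zero set is this curve and whose gradient is nonzero there. We take $\Theta$ equal to $t$ on $[-1,1]^2$, independent of $\varrho$ near the axis, and constant outside a compact set. Then the derivatives of $\Theta(\|y\|,t)$ are bounded independently of $d$. Put $S=3R+2R|g|_0$ and

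$$c_0(y,t)=g(y)\,\chi(2t^2/S^2)+\frac SR\,\Theta(\|y\|/S,\,t/S).$$

The zero set $X_0$ of $c_0$ is a hypersurface of revolution whose central disc has been replaced by the graph $t=-Rg(y)$. We have $|c_0|_j\le CR$ for $1\le j\le p+1$, and $\|\nabla c_0\|\ge1/(CR)$ on $X_0$.

By Taylor's theorem and (F4), the signed distance $\delta_0$ to $X_0$ is smooth within distance $1/(CR^2)$ of $X_0$. There it satisfies

$$\nabla\delta_0=\mathbf n_0(x-\delta_0\nabla\delta_0),\qquad \mathbf n_0=\nabla c_0/\|\nabla c_0\|.$$

Differentiating $j$ times expresses $(I+\delta_0D\mathbf n_0)D^{j+1}\delta_0$ through derivatives of $\mathbf n_0$ and $\delta_0$ of order at most $j$. By induction, $\|D^j\delta_0\|\le R^C$ for $j\le p+1$ within distance $R^{-C}$ of $X_0$.

Fix a smooth odd $\zeta$ that is the identity on $[-1,1]$ and is constant for large arguments, with $0\le\zeta'\le1$ and $|\zeta^{(j)}|\le1/2$ for $2\le j\le p+1$. Set $c(x)=\zeta(K\delta_0(x/K))$, so that $X=KX_0$. The dilation multiplies the $j$th derivative of $\delta_0$ by $K^{1-j}$. Hence a sufficiently large $K=R^C$ gives $|c|_j\le1$ for $1\le j\le p+1$, together with (a), (b) and (d). For (c), move along a normal segment to $X$, and then along a meridian to the axis. □

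### 3.2 Smoothness analysis

Fix this constraint, and write $\mathbf n=\nabla c$ for the unit normal on $X$. Let $P$ be a $\Gamma$-sampleable penalty of accuracy $\epsilon$ with $L_{p+1}<\infty$. The flat discs ensure that the top derivative controls the lower ones.

**Lemma 3** *For $1\le j\le p$ we have $L_j\le R^CL_{p+1}$.*

*Proof.* The function $u=P_f-f$ vanishes on $X$ and has $|u|_{p+1}\le L_{p+1}$. Let $Q$ be its Taylor polynomial of degree $p$ at a point of $X$. Integrating along the paths of Lemma 2(c) gives $|u-Q|_j\le R^CL_{p+1}$ on $U_r$ for $0\le j\le p$. In particular, $|Q|\le R^CL_{p+1}$ on the discs.

Lagrange interpolation on lines through the centre of a disc extends this bound to the points of its hyperplane within distance $R^C$ of the origin. Interpolation on vertical lines, at the $p+1$ heights, extends it to the $1$-neighbourhood of $U_r$. Each step enlarges the exponent $C$. Now (F1), applied on unit segments, and (F3) bound the derivatives of $Q$ on $U_r$. □

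Next we extract a vector field from the penalty. We use Halmos's observation [9] that a functional with an unbiased estimator from $k$ samples is a polynomial in the law.

**Lemma 4** *There is a constant $C_1$ with the following property. If $C_1\Gamma^2L_2\epsilon\le1$, then some compactly supported $W\in C^{p,1}(\mathbb R^n;\mathbb R^n)$ satisfies*

$$W=0\quad\text{and}\quad\tfrac12\le\langle\mathbf n,DW\,\mathbf n\rangle\le\tfrac32\qquad\text{on }X,\tag{3}$$

$$\max\{|W|_0,|W|_1\}\le C_1\Gamma^3,\qquad|W|_2\le R^CL_2,\qquad|W|_{p+1}\le R^CL_{p+1}.\tag{4}$$

*Proof.* **Step 1: Linearization.** Let $f_1,\dots,f_N\in\mathcal F$ and $s\in[-1,1]^N$. The law with mass $(1\pm s_i)/(2N)$ at $\pm f_i$ has mean $f_s=\sum_is_if_i/N$. By Definition 2(i), $P_{f_s}(x)$ is a polynomial in $s$ of degree at most $k$. Thus

$$Ef=\frac{d}{ds}P_{sf}\Big|_{s=0}$$

defines a linear map on the span of $\mathcal F$, and $Ef=f$ on $X$. For $f\in\mathcal F$, the function $Ef$ is a linear combination of $k+1$ functions $P_{sf}$, so it is $C^{p,1}$. By (F1),

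$$|Ef|_1\le2\Gamma^3,\qquad|Ef|_j\le2\Gamma^2L_j\quad(2\le j\le p+1).\tag{5}$$

**Step 2: Constrained minimizers are almost stationary.** Let $z$ minimize $f\in\mathcal F$ over $X$. We claim that $\|\nabla P_f(z)\|\le L_2\epsilon$.

The set $\{|c|\le\epsilon\}$ is compact, so it contains a minimizer $x^*$ of $P_f$ over $U_r$, and $\nabla P_f(x^*)=0$. If $z^*$ is the projection of $x^*$ onto $X$, then

$$P_f(z)\le P_f(z^*)\le\min P_f+L_2\epsilon^2/2.$$

This proves the claim when $\epsilon=0$. Otherwise, a step of length $\epsilon$ from $z$ against the gradient stays in $U_r$ and gives

$$\min P_f\le P_f(z)-\epsilon\|\nabla P_f(z)\|+L_2\epsilon^2/2.$$

The claim follows. It applies to $sf$ for every $s\in[0,1]$, so (F1) yields

$$\|\nabla Ef(z)\|\le2\Gamma^2L_2\epsilon.\tag{6}$$

**Step 3: The field.** Let $\ell_a(x)=\langle a,x\rangle$. Fix $z\in X$ and put $q(x)=\sqrt{1+\|x-z\|^2}-1$. Since $|c|_2\le1$, every $x\in X$ satisfies

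$$|\langle\mathbf n(z),x-z\rangle|\le\min\{\|x-z\|^2/2,\ \|x-z\|\}\le2q(x).$$

Hence $z$ minimizes both $2q$ and $2q+\ell_{\mathbf n(z)}$ over $X$. Both functions lie in $C\mathcal F$. By (6) and linearity,

$$\|\nabla E\ell_{\mathbf n(z)}(z)\|\le C\Gamma^2L_2\epsilon\le1/2$$

when $C_1$ is large enough.

Define $\widetilde W$ on $U_r$ by $\langle a,\widetilde W\rangle=\ell_a-E\ell_a$ for all $a$. It satisfies (3). By (5), $|\widetilde W|_1\le3\Gamma^3$, and so $\|\widetilde W\|\le3\Gamma^3|c|$. Set $W=\chi(4c^2/r^2)\widetilde W$, extended by zero. The $j$th derivative of the cutoff is at most $Cr^{-j}$, and $\|\widetilde W\|\le3\Gamma^3r$ on its support. The product rule, (5), $r\ge1/\Gamma$ and Lemma 3 give (4). □

The next lemma shows that such a field cannot be smooth.

**Lemma 5** *Let $g$ be given by Lemma 1. There is a constant $C_2\ge1$ with the following property. Suppose that a compactly supported $W\in C^{p,1}(\mathbb R^n;\mathbb R^n)$ satisfies (3), that $\max\{1,|W|_0,|W|_1\}\le G$, and that $R\ge8C_2G$. Then*

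$$(1+|W|_2)(1+|W|_{p+1})\ge R^{-C}\sqrt d.$$

*Proof.* Put $W_0(x)=W(Kx)/K$, $B=1+|W_0|_2$ and $A=1+|W_0|_{p+1}$. Since $K\le R^C$, it suffices to bound $AB$ from below. For a number $s\ge Rh$, define

$$w(y)=W_0(y,Rs),\qquad\nu(y)=(\nabla g(y),1/R).$$

We estimate $\mathbb E\langle w(Y),\nu(Y)\rangle$ from both sides. Note that $\|\nu\|\le CR$, $\|w\|\le G$ and, by Lemma 1(b), $\mathbb E(s+g(Y))^4\le Cs^4$.

Suppose that $\|\nabla g(y)\|\ge1/2$. Then $\|y\|<3R$, so $z=(y,-Rg(y))$ lies in $X_0=X/K$, and $\nu(y)$ is normal to $X_0$ at $z$. By (3), $DW_0(z)=v\nu^\top$ for a vector $v$ with

$$\tfrac12\le\langle v,\nu\rangle\le\tfrac32,\qquad\|v\|\le G/\|\nu\|\le2G.$$

Taylor's theorem on the vertical line through $z$ gives

$$\|w(y)-(s+g(y))v\|\le BR^2(s+g(y))^2.$$

The remaining values of $Y$ have probability at most $Ch^2$. Therefore

$$\big(\mathbb E\|w(Y)\|^2\big)^{1/2}\le C(Gs+BR^2s^2).\tag{7}$$

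Using $h\le\min\{1,s\}/R$, we also obtain

$$\begin{aligned}\mathbb E\langle w,\nu\rangle&\ge\frac s2(1-Ch^2)-Ch-CBR^3s^2-CGRh^2\\&\ge\frac s2-\frac{CGs}R-CBR^3s^2.\end{aligned}$$

For the other side, apply Lemma 1(c) to the first $d$ components of $w$. The last component is multiplied by $1/R$ in $\langle w,\nu\rangle$. With (7), this gives

$$\mathbb E\langle w,\nu\rangle\le ChA+\frac CR(Gs+BR^2s^2).$$

Consequently, for a constant $C_2\ge1$ and all $s\ge Rh$,

$$\frac s2\le C_2\Big(hA+\frac{Gs}R+BR^3s^2\Big).\tag{8}$$

Take $s=1/(8C_2BR^3)$. If $s<Rh$, then $B\ge\sqrt d/(8C_2R^4)$. Otherwise (8) and $R\ge8C_2G$ give $s/4\le C_2hA$, that is, $AB\ge\sqrt d/(32C_2^2R^3)$. □

We can now state the lower bound.

**Theorem 1** *There is $b=b(p)$ with the following property. For all $n\ge3$ and $\Gamma\ge2$, there is a $C^\infty$ constraint with $m=1$, $\Lambda=1$ and compact feasible set, for which every $\Gamma$-sampleable penalty of accuracy $\epsilon$ satisfies:*

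*(i) $L_{p+1}\ge\Gamma^{-b}\min\{\epsilon^{-1},\ n^{p/(2p+2)}\}$;*

*(ii) $L_2\ge\Gamma^{-b}\epsilon^{-1}$ or $L_2L_{p+1}\ge\Gamma^{-b}\sqrt n$.*

*Proof.* Take $C_1\ge1$, and set $G=C_1\Gamma^3$ and $R=8C_2G$, so that $R\le\Gamma^C$. If $d<R^2$, use Lemma 2 with $g=0$. Both claims then follow from $L_j\ge1$ for large $b$. Otherwise take $g$ from Lemma 1. We may assume that $L_{p+1}<\infty$.

**Case 1: $C_1\Gamma^2L_2\epsilon>1$.** The first alternative of (ii) holds. Claim (i) follows directly if $p=1$, and from Lemma 3 if $p\ge2$.

**Case 2: $C_1\Gamma^2L_2\epsilon\le1$.** Lemmas 4 and 5 give the second alternative of (ii). Applying (F2) to $DW$ along lines gives $1+|W|_2\le CG(1+|W|_{p+1})^{1/p}$. Hence Lemma 5 implies

$$(1+|W|_{p+1})^{1+1/p}\ge R^{-C}\sqrt d,$$

and (i) follows from (4). □

**Remark 2** The proof uses only linear functions, the functions $q$ of Lemma 4, and their linear combinations. Bounding any fixed number of further derivatives of the objective would therefore only change $b$.

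## 4 Matching penalties

### 4.1 An optimal sampleable penalty

Following Whitney's idea [15], we move points to $X$ along a smoothed normal field. Let $Z\sim N(0,I_n)$ and

$$V(x)=\mathbb E\,\nabla c(x+\tau Z),\qquad\tau=1/(4\Lambda^2\sqrt n).$$

Then

$$\|V-\nabla c\|\le\frac1{4\Lambda},\qquad|V|_j\le\Lambda\quad(0\le j\le p),\qquad|V|_{p+1}\le\frac\Lambda\tau\le C\sqrt n.\tag{9}$$

For the last bound, one derivative is placed on the Gaussian density. We determine the length of the move implicitly, since an explicit Newton step would involve $\nabla c$ again.

**Lemma 6** *Let $r_0=1/(8\Lambda^3)$. There is $\mu\in C^{p,1}(U_{r_0};\mathbb R^m)$ such that $W=V\mu$ and $\Pi(x)=x-W(x)$ satisfy $\Pi(x)\in X$ and*

$$\|W\|\le2\Lambda\|c\|,\qquad\|D^jW\|\le C\quad(1\le j\le p),\qquad\|D^{p+1}W\|\le C(1+\sqrt n\,\|c\|).\tag{10}$$

*Moreover, for all $e\in\mathbb R^n$,*

$$\|DW(x)e\|\le C\|Dc(x)e\|+C\|c(x)\|\,\|e\|.\tag{11}$$

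*Proof.* Fix $x\in U_{r_0}$ and let $T(\mu)=-c(x-V(x)\mu)$. On the ball $\|\mu\|\le2r_0$, the bounds (9) give $\|DT-\nabla c(x)^\top\nabla c(x)\|\le1/2$. So $T$ is $\frac12$-strongly monotone there, and $\langle T(\mu),\mu\rangle\ge0$ when $\|\mu\|=2\|c(x)\|$. Hence $T$ has a unique zero $\mu(x)$ in the ball, and $\|\mu(x)\|\le2\|c(x)\|$.

The implicit function theorem shows that $\mu$ is $C^{p,1}$. Differentiating $c(x-V\mu)=0$ a total of $j$ times gives

$$Dc(\Pi)V\,D^j\mu=-Dc(\Pi)(D^jV)\mu+(\text{remaining terms}).$$

The remaining terms involve derivatives of $c$ of order at most $j$, and of $V$ and $\mu$ of order at most $j-1$. Since $\|(Dc(\Pi)V)^{-1}\|\le2$, induction gives $\|D^j\mu\|\le C(1+|V|_j\|\mu\|)$ for $j\le p+1$. With (9), this proves (10).

For $j=1$ the identity reads $Dc(\Pi)V\,D\mu\,e=Dc(\Pi)\big(e-(DV[e])\mu\big)$. Together with $\|Dc(\Pi(x))-Dc(x)\|\le C\|c(x)\|$, this proves (11). □

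The factor $\sqrt n$ in (10) is multiplied by the constraint violation. We therefore apply the correction only in a thin layer around $X$:

$$\mathcal A(x)=x-\chi\big(\rho^2\|c(x)\|^2/\kappa^2\big)W(x),\qquad P_f=f\circ\mathcal A+\frac\rho2\|c\|^2.\tag{12}$$

For $\rho\ge2\kappa/r_0$ the cutoff is supported in $U_{r_0}$, so (12) defines a penalty of radius $1$. Its sampled derivatives up to order $p$ require one oracle call to $F$, at the point $\mathcal A(x)$.

**Theorem 2** *Under Assumptions 1 and 2, there are constants $\kappa,\rho_0,\Gamma_0$, depending only on $p$ and $\Lambda$, such that the following hold for every $\rho\ge\rho_0$.*

*(i) The penalty (12) is exact and $\Gamma_0$-sampleable, with*

$$L_j\le C\rho^{j-1}\quad(2\le j\le p),\qquad L_{p+1}\le C\big(\rho^p+\sqrt n/\rho\big).$$

*(ii) Let $x\in U_1$ and $\|\nabla P_f(x)\|\le\epsilon_g\le1$. Then $z=\mathcal A(x)$ is feasible. With $\lambda=-\nabla c(z)^\dagger\nabla f(z)$ and $\mathcal L=f+\langle\lambda,c\rangle$, we have $\|\nabla\mathcal L(z)\|\le C\epsilon_g$. If also $p\ge2$ and $\nabla^2P_f(x)\succeq-\gamma I$ with $\gamma\ge0$, then*

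$$u^\top\nabla^2\mathcal L(z)u\ge-C(\gamma+\epsilon_g)\|u\|^2\quad\text{for all }u\in\operatorname{Null}(\nabla c(z)^\top).$$

*Proof.* **Part I: Smoothness and exactness.** Put $\theta=\rho/\kappa\ge1$. The $j$th derivative of the cutoff is at most $C\theta^j$, and $\|c\|\le\sqrt2/\theta$ on its support. By (10),

$$|\mathcal A|_j\le C_3\theta^{j-1}\quad(1\le j\le p),\qquad|\mathcal A|_{p+1}\le C_3(\theta^p+\sqrt n/\theta),$$

where $C_3\ge1$ does not depend on $\kappa$. Fix $\kappa=C_3+2+4\Lambda$. The chain rule gives the bounds on $L_j$. The penalty is affine in $f$ and $|P_f-P_0|_1\le C_3$, so it is $C_3$-sampleable.

If $\|c(x)\|\le\kappa/\rho$, then $\mathcal A(x)\in X$, and so $P_f(x)\ge\inf_Xf$. Otherwise (2) and (10) give

$$P_f(x)\ge\inf_Xf+\big(\kappa/2-1-2\Lambda\big)\|c(x)\|\ge\inf_Xf.$$

Thus the penalty is exact.

**Part II: Stationarity.** We have $\rho\|c(x)\|\le\|\rho\nabla c(x)c(x)\|\le1+C_3<\kappa$. Hence $\mathcal A=\Pi$ near $x$, and there $P_f=\mathcal L\circ\Pi+\frac\rho2\|c\|^2$.

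Let $\mathcal T=\operatorname{Null}(Dc(z))$. For large $\rho_0$, (11) gives $\|e\|\le2\|D\Pi(x)e\|+C\|Dc(x)e\|$. Therefore

$$e\mapsto(D\Pi(x)e,\ Dc(x)e)$$

is a bijection from $\mathbb R^n$ to $\mathcal T\times\mathbb R^m$ whose inverse has norm at most $C$.

The preimage $e$ of $(0,c(x))$ gives $\rho\|c(x)\|^2=\langle\nabla P_f(x),e\rangle$, so $\rho\|c(x)\|\le C\epsilon_g$. For $u\in\mathcal T$, the preimage $e$ of $(u,0)$ gives $\langle\nabla\mathcal L(z),u\rangle=\langle\nabla P_f(x),e\rangle$. Since $\nabla\mathcal L(z)\in\mathcal T$, we get $\|\nabla\mathcal L(z)\|\le C\epsilon_g$. For the same $e$ and $p\ge2$,

$$e^\top\nabla^2P_f(x)e=u^\top\nabla^2\mathcal L(z)u+\langle\nabla\mathcal L(z),D^2\Pi(x)[e,e]\rangle+\rho\langle c(x),D^2c(x)[e,e]\rangle.$$

The last two terms are at most $C\epsilon_g\|u\|^2$ in absolute value, which proves (ii). □

Taking $\rho=\rho_0n^{1/(2p+2)}$, and combining Theorem 2 with Remark 1 and Theorem 1, answers our question.

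**Corollary 1** *Fix $p\ge1$, $\Lambda\ge1$ and $\Gamma\ge\max\{2,\Gamma_0\}$. For all $n\ge3$ and $\epsilon\in[0,1)$,*

$$\sup_c\ \inf_P\ L_{p+1}=\Theta\big(\min\{\epsilon^{-1},\ n^{p/(2p+2)}\}\big).$$

*Here $c$ ranges over the constraints on $\mathbb R^n$ that satisfy Assumption 2, and $P$ over the $\Gamma$-sampleable penalties for $c$ of accuracy $\epsilon$.*

**Remark 3** For $p\ge2$, the trade-off in Theorem 1(ii) is also sharp. Every $\rho\in[\rho_0,\rho_0n^{1/(2p+2)}]$ gives $L_2L_{p+1}\le C\sqrt n$. Thus, for $p=2$, an exact sampleable penalty with a bounded Hessian has $L_H$ of order at least $\sqrt n$ in the worst case. The optimal order $n^{1/3}$ requires a Hessian of size at least $n^{1/6}$, up to constants.

**Remark 4** The field $V$ is a Gaussian integral. It uses no samples of the objective, but we make no claim about the number of constraint evaluations needed to compute it.

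### 4.2 A dimension-free penalty without sampling

Finally, we show that Definition 2(i) cannot be dropped from Theorem 1. The construction is a local form of the double envelope of Lasry and Lions [11], taken over $X$:

$$\min_{y\in X}\max_{z\in X}\Big\{f(z)+\frac1{2s}\big(\|x-y\|^2-\|z-y\|^2\big)\Big\}.$$

**Theorem 3** *Every $c$ satisfying Assumption 2 has an exact penalty of radius $1/C$ with $L_j\le C$ for all $1\le j\le p+1$.*

*Proof.* For $s>0$ let

$$\Psi=sf(z)+\tfrac12\|x-y\|^2-\tfrac12\|z-y\|^2+\langle\lambda,c(z)\rangle+\langle\mu,c(y)\rangle.$$

Its stationarity conditions in $(y,z,\lambda,\mu)$ are

$$z-x+\nabla c(y)\mu=0,\quad c(z)=0,\quad s\nabla f(z)+y-z+\nabla c(z)\lambda=0,\quad c(y)=0.\tag{13}$$

Use the unknown $\omega=(y',z',\lambda,\mu)$, where $y'=y-x$ and $z'=z-x$, and let $J=\nabla c(x)$. For $x\in U_r$, the residual of (13) at $\omega=0$ has norm at most $s+2r$. On the ball $\|\omega\|\le\eta\le1$, the left side of (13) differs by a $C(s+\eta)$-Lipschitz map from the linear map

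$$\omega\mapsto(z'+J\mu,\ J^\top z',\ y'-z'+J\lambda,\ J^\top y').$$

This linear map has an inverse of norm at most $C$: its first two components determine $(z',\mu)$, and its last two then determine $(y',\lambda)$.

Choose a small constant $\eta$, and then much smaller constants $s$ and $r$. The contraction principle gives a unique solution $\omega(x)$ in the ball, lying in its interior and Lipschitz in $x$. Implicit differentiation gives $|\omega|_j\le C$ for $j\le p$.

Let $P_f(x)$ be the value of $\Psi/s$ at this solution. By stationarity, $\nabla P_f(x)=(x-y(x))/s$. Hence $|P_f|_j\le C$ for $1\le j\le p+1$.

If $x\in X$, the first two equations of (13) give

$$0=c(z)-c(x)=-\Big(\int_0^1Dc(x+t(z-x))\,dt\Big)\nabla c(y)\,\mu.$$

The matrix product here is within $C\eta$ of $J^\top J\succeq I$. So $\mu=0$, $z=x$ and $P_f(x)=f(x)$.

For any $x\in U_r$, the function $v\mapsto sf(v)-\frac12\|v-y\|^2+\langle\lambda,c(v)\rangle$ is concave once $s+\Lambda\eta\le1$. It is stationary at $z$, so its value at $z$ is at least its value at $y$. This gives $P_f(x)\ge f(y)\ge\inf_Xf$, and the penalty is exact. □

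## 5 Conclusion

The extra derivative used by Fletcher's augmented Lagrangian cannot be saved for free. Without it, the best sampleable penalty has a Hessian Lipschitz constant of order $\min\{\epsilon^{-1},n^{1/3}\}$ in the worst case. For data with only Lipschitz gradients, the best gradient Lipschitz constant has order $\min\{\epsilon^{-1},n^{1/4}\}$.

An exact penalty can thus have any two of the following properties, but not all three: it is sampleable, it needs no extra derivative, and its constants are dimension-free. Merit functions with auxiliary variables, and estimators with unbounded batch size, lie outside our model.

## A Proof of Lemma 1

*Proof.* **Step 1: Directions.** Let $N=d^p$, and let $a_1,\dots,a_N$ be the vectors of $d^{p-1}$ orthonormal bases of $\mathbb R^d$. Then $\sum_ja_ja_j^\top=(N/d)I$. For a unit vector $u$, let $\alpha_1\ge\dots\ge\alpha_N$ be the numbers $|\langle a_j,u\rangle|$ in decreasing order. We claim that the bases can be chosen so that, for all $u$ and $i$,

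$$\alpha_i^2\le C\Big(\frac1i+\frac{\log(2eN/i)}d\Big).\tag{14}$$

Draw the bases independently from Haar measure. A signed sum $v$ of $i$ fixed vectors $a_j$ has the form $\sum_l\sqrt{i_l}\,\theta_l$, where $\sum_li_l=i$ and the $\theta_l$ are independent uniform unit vectors. Since $\mathbb Ee^{t\langle\theta_l,u\rangle}\le e^{t^2/(2d)}$, a $\frac12$-net of the sphere gives

$$\Pr\{\|v\|>2t\}\le5^de^{-dt^2/(2i)}.$$

There are at most $(2eN/i)^i$ such sums. Take $t_i^2=\frac{2i}d\big(d\log5+2i\log(2eN/i)\big)$. The probability that some sum, for some $i$, has norm above $2t_i$ is at most $\sum_{i\ge1}(2e)^{-i}<1$. Outside this event $i\alpha_i\le2t_i$, which is (14). Fix such bases.

We have $\sum_i\log^k(2eN/i)\le CN$ for $k\le p+1$. Therefore

$$\sum_i\alpha_i^{2k}\le Cd^{p-k}\quad(0\le k\le p),\qquad\sum_{i>d}\alpha_i^{2p+2}\le\frac Cd,\qquad\sum_{i\le d}\alpha_i^{p+1}\le C.\tag{15}$$

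The first bound is trivial for $k=0$. The first bound for $k=1$ and the third for $p=1$ follow from $\sum_i\alpha_i^2=N/d$. All other cases follow by summing (14).

**Step 2: The function, and part (a).** Let $\sigma_j,\sigma_j'$ be independent random signs, and set

$$\phi_j(s)=h^{p+1}\big(\sigma_j\cos(s/h)+\sigma_j'\sin(s/h)\big),$$

$$\bar g(y)=\sum_j\phi_j(\langle a_j,y\rangle),\qquad g(y)=\chi\Big(\frac{\|y\|^2}{4R^2}\Big)\bar g(y).$$

Fix $0\le k\le p+1$ and a unit vector $u$. Then $D^k\bar g(y)[u,\dots,u]$ is the sum of two expressions of the form

$$\sum_j\sigma_j\beta_j\,\omega(\langle a_j,y\rangle/h),\qquad\beta_j=h^{p+1-k}\langle a_j,u\rangle^k,\quad\omega\in\{\pm\sin,\pm\cos\}.$$

If $k=p+1$, discard the $d$ terms with the largest $|\beta_j|$. By (15), they contribute at most $C$. For every $k$, (15) then shows that the remaining coefficients satisfy $\|\beta\|\le Ch$.

Let $M$ be the supremum of the absolute value of the remaining sum over $\|y\|\le3R$. Apply (F5) with $\varphi_j(t)=\beta_j(\omega(t/\beta_j)-\omega(0))$ and $t_j=\beta_j\langle a_j,y\rangle/h$, omitting zero coefficients. This gives

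$$\mathbb EM\le\|\beta\|+\frac{6R}h\,\mathbb E\Big\|\sum_j\sigma_j\beta_ja_j\Big\|\le CR,\qquad\Pr\{M>\mathbb EM+t\}\le e^{-dt^2/C}.$$

Take a union bound over $k$ and over a $\frac1{2p+2}$-net of the sphere of size at most $(4p+5)^d$. By (F3), the norm of $D^k\bar g(y)$ is at most twice its largest absolute value on the net. Choosing $t$ to be a large constant shows that (a) holds with probability at least $1/2$.

**Step 3: Moments for part (b).** Fix $y$ and average over the signs. Then $\mathbb E\bar g(y)^2=Nh^{2p+2}=h^2$, and so $\mathbb E\bar g(y)^4\le3h^4$.

Also $\nabla\bar g(y)=h^p\sum_j\eta_ja_j$, where the $\eta_j$ are independent and symmetric, with $\mathbb E\eta_j^2=1$ and $\eta_j^2\le2$. Thus $\|\nabla\bar g(y)\|^2$ has mean $1$ and variance at most

$$2h^{4p}\sum_{i,j}\langle a_i,a_j\rangle^2=2h^2.$$

Chebyshev's inequality gives $\Pr\{\|\nabla\bar g(y)\|<1/2\}\le4h^2$ and $\Pr\{\|Y\|\ge2R\}\le h^2$. Since $g=\bar g$ on $\{\|y\|\le2R\}$, both bounds in (b) hold on average over the signs. So does

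$$\mathbb E\|\nabla g(Y)-\nabla\bar g(Y)\|^2\le Ch^2\le C/R^2.\tag{16}$$

**Step 4: Part (c).** Let $\pi$ be the density of $Y$. For a unit vector $a$,

$$\partial_a^l\pi(y)=(-Rh)^{-l}\,\mathrm{He}_l\big(\langle a,y\rangle/(Rh)\big)\,\pi(y),$$

where $\mathrm{He}_l$ is the $l$th Hermite polynomial. Let $\psi_j$ be the sinusoid with $\psi_j^{(p)}=\phi_j$, so that $|\psi_j^{(i)}|\le\sqrt2\,h^{2p+1-i}$. Leibniz's rule gives

$$\partial_{a_j}^{p+1}\big[\psi_j(\langle a_j,y\rangle)\pi(y)\big]=\big[\phi_j'(\langle a_j,y\rangle)+e_j(y)\big]\pi(y),\tag{17}$$

where $e_j$ is linear in $(\sigma_j,\sigma_j')$ and

$$|e_j(y)|\le Ch^p\sum_{l=1}^{p+1}R^{-l}\big|\mathrm{He}_l(\langle a_j,y\rangle/(Rh))\big|.$$

Put $e=\sum_je_ja_j$. The cross terms vanish on averaging over the signs, so on average

$$\mathbb E\|e(Y)\|^2\le CNh^{2p}/R^2=C/R^2.\tag{18}$$

By Markov's inequality for nonnegative random variables, we can fix signs for which (a), (b), (16) and (18) all hold, with larger constants.

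Multiply (17) by $\langle w(y),a_j\rangle$, integrate by parts $p+1$ times, and sum over $j$. This yields

$$|\mathbb E\langle w(Y),\nabla\bar g(Y)+e(Y)\rangle|\le\sqrt2\,Nh^{2p+1}|w|_{p+1}=\sqrt2\,h\,|w|_{p+1}.$$

The Cauchy–Schwarz inequality, with (16) and (18), now gives (c). □

## B Supporting results

**(F1) Markov's polynomial inequality.** A real polynomial $q$ of degree at most $k$ satisfies $\max_{[0,1]}|q'|\le2k^2\max_{[0,1]}|q|$.

**(F2) Landau–Kolmogorov inequality.** A function $u\in C^{p-1,1}(\mathbb R)$ with finite $|u|_0$ and $|u|_p$ satisfies $|u|_1\le C|u|_0^{1-1/p}|u|_p^{1/p}$.

**(F3) Banach's theorem.** A symmetric multilinear form $T$ on a Euclidean space satisfies $\|T\|=\max_{\|u\|=1}|T[u,\dots,u]|$.

**(F4) Federer's criterion** [5, Theorem 4.18]. Suppose that a compact smooth hypersurface with unit normal $\mathbf n$ satisfies $|\langle\mathbf n(z),z'-z\rangle|\le\|z'-z\|^2/(2\tau)$ for all its points $z,z'$. Then every point at distance less than $\tau$ has a unique nearest point on it. By the inverse function theorem, the signed distance is smooth at these points.

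**(F5) Contraction and bounded differences.** Let $\sigma_j$ be independent random signs, let $T\subset\mathbb R^N$ be bounded, and let the $\varphi_j$ be $1$-Lipschitz with $\varphi_j(0)=0$. Then [12, Theorem 4.12]

$$\mathbb E\sup_{t\in T}\Big|\sum_j\sigma_j\varphi_j(t_j)\Big|\le2\,\mathbb E\sup_{t\in T}\Big|\sum_j\sigma_jt_j\Big|.$$

If flipping $\sigma_j$ changes a function $M$ of the signs by at most $2|\beta_j|$, then McDiarmid's inequality gives $\Pr\{M>\mathbb EM+t\}\le\exp(-t^2/(2\|\beta\|^2))$.
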